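\documentclass[a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\up}[1]{\langle #1\rangle}
\newcommand{\ax}[1]{\textup{\textbf{(#1)}}}

\title{Shared Information -- Strong Symmetry and the Common-Variable Bound Force Doubly Exponential Negativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  How negative must a decomposition of the information in $n$ random variables
  be, if shared information is symmetric in all of its arguments?  Can the
  negative terms be regarded as a small correction?

  Bertschinger, Rauh, Olbrich and Jost showed that this strong symmetry, together
  with the axioms of Williams and Beer, forces a negative term.  Under the same
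  hypotheses we show that, for suitable systems, the negative terms outweigh the
  total information by a factor exponential in~$n$.  Assume in addition the
  common-variable bound, which says that sources share at least the entropy of any
  variable that each of them determines.  Then the factor is at least
  $2^{\varphi^{n}/\mathrm{poly}(n)}$, where $\varphi$ is the golden ratio.  This
  remains true when strong symmetry is weakened to the independent identity
  property.

  For measures that may depend on the whole system we prove that the
  base~$\varphi$ is optimal under independent identity.  It is also optimal under
  strong symmetry if the common-variable bound is required only up to a
  factor~$n$.
\end{abstract}

\section{Introduction}

When many components of a system carry information about a variable~$S$, one would
like to say which part of this information is available to which groups of
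components.  The \emph{partial information (PI) decomposition} of Williams and
Beer~\cite{WB} gives such an account.  It starts from a measure $I_\cap$ of shared
information and produces local terms $I_\partial$ that add up to the total mutual
information.  If all these terms are non-negative, the measure is called locally
positive.

Bertschinger, Rauh, Olbrich and Jost~\cite[Theorem~1]{BROJ} proved that local
positivity cannot be combined with the axioms of Williams and Beer and with
\emph{strong symmetry}, which allows $S$ to be exchanged with any other argument
of~$I_\cap$.  Rauh et al.~\cite{RBOJ} obtained the same conclusion from the identity
property of~\cite{HSP}.  Later it was seen that identity is only needed for
independent sources~\cite{Rauh,MMWG}, and Matthias et al.~\cite{MMWG} also removed
the monotonicity inequality from the hypotheses.  Related obstructions appear
in~\cite{LCR,VRM,Gut}, and \cite{Review} is a survey.

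The proofs for strong symmetry and identity all use two independent bits and
their~XOR.  There the total information is two bits, and one term is at most
$-1$~bit.  This leaves room for a compromise: keep the axioms and tolerate a moderate
amount of negativity.  Rauh~\cite{Rauh} has argued that the parts of a decomposition
should not be larger than the whole, so it matters how large the negative terms have
to be.  We know of no earlier lower bound under these axioms that grows with the
number of variables.

Let $\nu$ be the sum of the absolute values of the negative terms, divided by the
total information, and let $\varphi=(1+\sqrt5)/2$.  Our main result
(Theorem~\ref{thm:main}) provides, for all large~$n$, a system of $n$ variables on
which
\begin{equation*}
  \nu\ \ge\ 2^{\,c\,\varphi^{n}/n^{3}}\qquad(c>0\text{ an absolute constant})
\end{equation*}
for every measure that satisfies the axioms of Williams and Beer, the
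common-variable bound of Griffith et al.~\cite{GCJEC}, and either strong symmetry or
independent identity.  The common-variable bound is not listed in~\cite{BROJ}.  It
follows from the other axioms under the usual convention that $I_\cap$ is a function
of random variables which does not depend on how they are encoded.

In Section~\ref{sec:properties} we state the properties.  In Section~\ref{sec:three}
we revisit the XOR-example and derive an exponential bound from the hypotheses
of~\cite{BROJ} alone.  Section~\ref{sec:tensor} contains the main result.  In
Section~\ref{sec:upper} we construct measures, which may depend on the whole system,
with nearly the smallest possible exponent.  They show that the base $\varphi$ is
exact under independent identity, and also under strong symmetry when the
common-variable bound is relaxed by a factor~$n$.  They also show that the doubly
exponential bound fails if the common-variable bound is omitted.  We end with the
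questions that remain open.

\section{Properties of Shared Information and the Size of the Negative Terms}
\label{sec:properties}

A \emph{system} consists of random variables $X_1,\dots,X_n$ with finitely many
states and positive joint entropy.  We identify a set $A\subseteq[n]=\{1,\dots,n\}$
with the random variable $(X_j)_{j\in A}$, so that the empty set is a constant.  As
in the theorem of~\cite{BROJ}, we decompose the information about the whole system,
and we write $S=[n]$.  Logarithms are to base two.

A \emph{measure} on the system is a real function $I_\cap(A_0:A_1;\dots;A_k)$ of
subsets of~$[n]$, where $k\ge1$.  We assume no relation between the measures on
different systems.  The first three of the following properties are the axioms
of~\cite{WB}, and the fourth is from~\cite{BROJ}.
\begin{itemize}
\item[\ax{S$_0$}] Permuting $A_1,\dots,A_k$ does not change $I_\cap$.
  \hfill\emph{(weak symmetry)}
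\item[\ax{I}] $I_\cap(A_0:A_1)=I(A_0:A_1)$.
  \hfill\emph{(self-redundancy)}
\item[\ax{M}] Appending an argument $A_{k+1}$ does not increase $I_\cap$, and it
  leaves $I_\cap$ unchanged if $A_k\subseteq A_{k+1}$.
  \hfill\emph{(monotonicity)}
\item[\ax{S$_1$}] Permuting $A_0,A_1,\dots,A_k$ does not change $I_\cap$.
  \hfill\emph{(strong symmetry)}
\end{itemize}
By appending the empty set one sees that the first three imply $I_\cap\ge0$.

It is convenient to describe the PI lattice by \emph{up-sets}, that is, non-empty
families of subsets of $[n]$ that are closed under taking supersets.  Let
$\up{A_1,\dots,A_k}$ be the family of all sets that contain some~$A_i$.  Under
\ax{S$_0$} and \ax{M}, the number $I_\cap(S:A_1;\dots;A_k)$ depends only on
$\U=\up{A_1,\dots,A_k}$.  We denote it by $I_\cap(\U)$.  It does not increase when
$\U$ grows.  The local terms are the unique numbers with
\begin{equation}
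  \label{eq:moebius}
  I_\cap(\U)=\sum_{\V\supseteq\U}I_\partial(\V)\qquad\text{for all up-sets }\U.
\end{equation}
The up-set $\up{\emptyset}$ is an extra bottom node.  Its term vanishes by~\ax{I}, so
all other terms are the usual ones.  Taking $\U=\up{S}$ shows that the terms add up
to $I(S:S)=H(S)$.  We define the \emph{negativity} of the measure as
\begin{equation*}
  \nu=\frac{1}{H(S)}\sum_{\V}\max\{0,-I_\partial(\V)\}.
\end{equation*}
The positive terms then add up to $(1+\nu)H(S)$, and local positivity requires
$\nu=0$.

We need two further properties.  In the second one, $0<\kappa\le1$.
\begin{itemize}
\item[\ax{Id$_0$}] $I_\cap(S:A;B)=0$ if $A$ and $B$ are independent and together
  determine~$S$.

  \hfill\emph{(independent identity)}
\item[\ax{LB$_\kappa$}] $I_\cap(S:A_1;\dots;A_k)\ge\kappa H(Q)$ if the random
  variable $Q$ is a function of each single~$A_i$.
  \hfill\emph{(common-variable bound)}
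\end{itemize}
Independent identity is due to Ince~\cite{Ince}.  It follows from \ax{S$_1$}, \ax{M}
and~\ax{I}, because these give
\begin{equation}
  \label{eq:pair}
  I_\cap(S:A;B)=I_\cap(A:B;S)=I_\cap(A:B)=I(A:B).
\end{equation}

Property \ax{LB$_1$} is the lower bound property of~\cite{GCJEC} for the target~$S$.
Often it is not an additional assumption.  Call $I_\cap$ \emph{invariant} if its
arguments may be any finite sets of random variables, and if each argument may be
replaced by one that determines it and is determined by it.  For an invariant measure
satisfying the axioms of Williams and Beer we have
\begin{align*}
  I_\cap(S:A_1;\dots;A_k)&=I_\cap(S:A_1Q;\dots;A_kQ)\\
  &\ge I_\cap(S:A_1Q;\dots;A_kQ;Q)=I(S:Q)=H(Q),
\end{align*}
so that \ax{LB$_1$} holds.

\section{From Three Variables to Many}
\label{sec:three}

Our lower bounds rest on the following general form of the count made
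in~\cite{BROJ}.

\begin{lemma}
  \label{lem:packing}
  Assume \ax{S$_0$}, \ax{M} and \ax{I}.  Let $(\U_x)$ be a finite family of up-sets
  such that for all $x\neq y$ there are $A\in\U_x$ and $B\in\U_y$ with
  $I_\cap(S:A;B)=0$.  Then
  \begin{equation*}
    \sum_x I_\cap(\U_x)\le(1+\nu)H(S).
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $x\ne y$.  Every up-set $\V\supseteq\U_x\cup\U_y$ satisfies
  $0\le I_\cap(\V)\le I_\cap(S:A;B)=0$.  By~\eqref{eq:moebius} and downward induction
  on $|\V|$, all these $\V$ have $I_\partial(\V)=0$.  Hence a non-zero local term
  occurs in the sum~\eqref{eq:moebius} for at most one~$\U_x$.  Therefore
  $\sum_xI_\cap(\U_x)$ is at most the sum of the positive terms.\qed
\end{proof}

Let $X_1,X_2$ be independent uniform bits and $X_3=X_1\oplus X_2$.  If the measure is
strongly symmetric, then by~\eqref{eq:pair} the lemma applies to the three up-sets
$\up{\{j\},[3]\setminus\{j\}}$, each of which has the value one bit.  We get
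$3\le2(1+\nu)$, which recovers the theorem of~\cite{BROJ}.  With more variables the
same hypotheses give much more.

\begin{theorem}
  \label{thm:exp}
  Let $n\ge2$ and $m=\lfloor n/2\rfloor$.  There is a system of $n$ variables on
  which every measure with \ax{S$_1$}, \ax{M} and \ax{I} satisfies
  \begin{equation*}
    \nu\ge\frac1n\binom{m}{\lceil m/2\rceil}-1.
  \end{equation*}
\end{theorem}
\begin{proof}
  Put $k=\lceil m/2\rceil$, and let $z_1,\dots,z_m$ be distinct elements of a finite
  field~$\Fq$.  Let $Y_1,\dots,Y_m$ and $\pi_0,\dots,\pi_{k-2}$ be independent and
  uniform on~$\Fq$, and let $\pi(z)=\sum_i\pi_iz^i$.  Define $X_j=Y_j$ and
  $X_{m+j}=Y_j+\pi(z_j)$ for $j\in[m]$.  If $n$ is odd, let $X_n$ be constant.  Then
  $H(S)\le n\log q$.

  Let $C,D\subseteq[m]$ have $k$ elements each, and let $s=|C\cap D|$.  The shifted
  set $m+D$ has entropy $k\log q$.  The values of $\pi$ at $s$ distinct points have
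  entropy $\min\{s,k-1\}\log q$, and so
  \begin{equation*}
    H(m+D\mid C)=\bigl(k-s+\min\{s,k-1\}\bigr)\log q.
  \end{equation*}
  Thus $I(C:m+D)$ equals $\log q$ if $C=D$ and vanishes otherwise.
  By~\eqref{eq:pair}, Lemma~\ref{lem:packing} applies to the $\binom mk$ up-sets
  $\up{C,m+C}$, and each of them has the value $\log q$.\qed
\end{proof}

This argument uses up-sets with two generators, and there are at most $4^n$ of those.
The common-variable bound gives access to up-sets with exponentially many generators.

\section{The Case of Tensor Powers of XOR}
\label{sec:tensor}

In linear terms, the XOR-example consists of the three pairwise linearly independent
vectors $u_1=(1,0)$, $u_2=(0,1)$ and $u_3=(1,1)$ in a plane.  Consider the tensor
power $W=(\Fq^2)^{\otimes t}$.  For $i\in[t]$ and $c\in[3]$, let $W_{i,c}$ be the
subspace obtained by replacing the $i$th factor with the line spanned by~$u_c$.  It
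has dimension $2^{t-1}$, and
\begin{equation}
  \label{eq:skew}
  W_{i,c}\cap W_{i,c'}=0\qquad\text{for }c\ne c'.
\end{equation}
On the other hand, every $x\in[3]^t$ gives a vector
\begin{equation}
  \label{eq:vx}
  0\ne v_x=u_{x_1}\otimes\dots\otimes u_{x_t}\in W_{1,x_1}\cap\dots\cap W_{t,x_t}.
\end{equation}
So there are $3^t$ common vectors in a space of dimension only~$2^t$.

Using one variable for each $W_{i,c}$ would limit $t$ to $n/3$.  Instead we let
\emph{groups} of variables represent these subspaces, by means of additive secret
sharing~\cite{ISN}.  The use of secret sharing to build examples for the PI lattice
is due to Rauh~\cite{Rauh}.  Here we must also make sure that groups which represent
the two subspaces in~\eqref{eq:skew} remain independent.  This leads to an extremal
problem that was solved by K\"orner and Simonyi~\cite{KS}.  The next lemma is a form
of their lower bound.  We include a proof in order to have an explicit estimate.  Let
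$F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and recall that
$\varphi^{n-1}\le F_{n+1}\le\varphi^n$.

\begin{lemma}
  \label{lem:pairs}
  Let $n\ge22$.  For some $a\ge1$ there are at least $\varphi^n/n^3$ pairs
  $\{B,B'\}$ of disjoint $a$-element subsets of $[n]$ such that the union $B\cup B'$
  of one pair contains no member of any other pair.
\end{lemma}
\begin{proof}
  There are $F_{n+1}$ sets $D\subseteq[n-1]$ without two consecutive elements.  Their
  size takes at most $n$ values, and the sum of their elements takes at most $n^2/2$
  values.  Hence at least $2\varphi^{n-1}/n^3\ge\varphi^n/n^3>1$ of them have the same
  size~$a$ and the same sum.  In particular $a\ge1$.  Take the pairs $\{D,D+1\}$ for
  the sets $D$ in this class.

  Suppose that $E+\varepsilon\subseteq D\cup(D+1)$, where $D,E$ belong to the class
  and $\varepsilon\in\{0,1\}$.  Each of the $a$ disjoint blocks $\{i,i+1\}$, $i\in D$,
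  contains at most one element of $E+\varepsilon$, and therefore exactly one.
  Comparing sums shows that this element is $i+1$ in exactly $\varepsilon a$ blocks.
  Thus $E+\varepsilon=D+\varepsilon$, and $E=D$.\qed
\end{proof}

\begin{theorem}
  \label{thm:main}
  Let $n\ge22$ and $t=\lfloor\varphi^n/(3n^3)\rfloor$.  There is a system of $n$
  variables on which every measure with \ax{S$_0$}, \ax{M}, \ax{I}, \ax{Id$_0$} and
  \ax{LB$_\kappa$} satisfies
  \begin{equation*}
    \nu\ \ge\ \frac{\kappa}{nt}\Bigl(\frac32\Bigr)^{t-1}-1.
  \end{equation*}
  In particular, this holds for every measure with \ax{S$_1$}, \ax{M}, \ax{I} and
  \ax{LB$_\kappa$}.  It holds with $\kappa=1$ for every invariant measure with
  \ax{S$_1$}, \ax{M} and~\ax{I}.
\end{theorem}
\begin{proof}
  The last two statements follow from the first by Section~\ref{sec:properties}.
  Since $n\ge22$, we have $t\ge1$.  Fix a prime power $q\ge3t$.

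  \emph{The groups.}  Choose $3t$ of the pairs from Lemma~\ref{lem:pairs}, one for
  each $i\in[t]$ and each two-element set $\{c,c'\}\subseteq[3]$.  Name its members
  $B(i,c,c')$ and $B(i,c',c)$.  These $6t$ sets are distinct, and we call their
  family~$\B$.  For $B=B(i,c,c')$ put $W_B=W_{i,c}$.  By~\eqref{eq:skew},
  $W_B\cap W_{B'}=0$ for every chosen pair $\{B,B'\}$.

  \emph{The shares.}  For $j\in[n]$, form the external direct sum of one copy of $W_B$
  for each $B\in\B$ with $j\in B$.  There are at most $3t$ such sets, because the
  members of a pair are disjoint.  By adding one more summand we obtain a space $U_j$
  of dimension exactly $r=3t\,2^{t-1}$.  Write $U_A=\bigoplus_{j\in A}U_j$ and
  $U=U_{[n]}$.  For $B\in\B$, let $\delta_B:W_B\to U_B$ be the injective linear map
  that places $w$ into each of the $a$ copies belonging to~$B$.  Define the subspace
  \begin{equation*}
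    R=\Bigl\{\sum_{B\in\B}\delta_B(w_B)\;:\;w_B\in W_B,\
      \sum_{B\in\B}w_B=0\text{ in }W\Bigr\}\subseteq U.
  \end{equation*}
  We claim that $R\cap U_{B\cup B'}=0$ for every chosen pair.  Let
  $\sum_C\delta_C(w_C)$ lie in this intersection.  Every $C\in\B\setminus\{B,B'\}$ has
  an element $j\notin B\cup B'$, and the component of our vector in the copy of $W_C$
  inside $U_j$ is~$w_C$.  So $w_C=0$.  It follows that $w_B+w_{B'}=0$, and hence
  $w_B=w_{B'}=0$.

  \emph{A common complement.}  Let $\tilde R\supseteq R$ be a maximal subspace of $U$
  that meets $U_{B\cup B'}$ trivially for all chosen pairs.  Each $U_{B\cup B'}$ has
  dimension~$2ar$.  Suppose that $\dim\tilde R+2ar<\dim U$.  Then the $3t$ subspaces
  $\tilde R+U_{B\cup B'}$ are proper, and their union has at most
  $1+3t(q^{\dim U-1}-1)<q^{\dim U}$ elements.  A vector outside this union could be
  added to~$\tilde R$, contrary to maximality.  Therefore
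  \begin{equation}
    \label{eq:complement}
    U=\tilde R\oplus U_B\oplus U_{B'}\qquad\text{for every chosen pair }\{B,B'\}.
  \end{equation}

  \emph{The system.}  Let $Z$ be uniformly distributed on the linear forms $U\to\Fq$
  that vanish on~$\tilde R$, and let $X_j$ be the restriction of $Z$ to~$U_j$.
  By~\eqref{eq:complement}, the restrictions of $Z$ to $U_B$ and $U_{B'}$ are uniform
  and independent, and together they determine~$Z$.  Hence \ax{Id$_0$} gives
  \begin{equation}
    \label{eq:zero}
    I_\cap(S:B;B')=0\qquad\text{for every chosen pair }\{B,B'\}.
  \end{equation}
  Moreover, $2a\le n$, and so $H(S)=2ar\log q\le3nt\,2^{t-1}\log q$.

  \emph{The common variables.}  For $x\in[3]^t$, let $\U_x$ be the up-set generated by
  the sets $B(i,x_i,c)$ with $i\in[t]$ and $c\ne x_i$.  By~\eqref{eq:vx},
  $v_x\in W_B$ for every generator~$B$.  For two generators $B$ and $C$ we have
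  $\delta_B(v_x)-\delta_C(v_x)\in R$.  Thus
  \begin{equation*}
    Q_x=Z(\delta_B(v_x))
  \end{equation*}
  does not depend on the choice of~$B$, and it is a function of each generator.  It is
  uniform on~$\Fq$, since $\delta_B(v_x)\ne0$ and the restriction of $Z$ to $U_B$ is
  uniform.  By \ax{LB$_\kappa$}, $I_\cap(\U_x)\ge\kappa\log q$.

  If $x\neq y$, choose $i$ with $x_i\ne y_i$.  Then $B(i,x_i,y_i)\in\U_x$ and
  $B(i,y_i,x_i)\in\U_y$ form a chosen pair.  By~\eqref{eq:zero} we may apply
  Lemma~\ref{lem:packing}, which yields $\kappa\,3^t\le(1+\nu)\,3nt\,2^{t-1}$.\qed
\end{proof}

Informally, the XOR-example counts three bits where there are only two, and the
construction multiplies this ratio $t$ times.  The sharing costs only a factor of
order $nt$ in entropy.  Note also that a finer lattice cannot help if it merely splits
the local terms into several summands, since splitting never reduces the sum of the
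negative parts.

\section{The Functions $K_\tau$ and $P_\tau$}
\label{sec:upper}

Is the golden ratio an artefact of the construction?  To answer this we fix an
arbitrary system and build measures on it from two families of zero-one functions on
up-sets.

For a family $\G$ of subsets of $[n]$, let $e_\G(\U)$ be one if $\U\subseteq\G$ and
zero otherwise.  By M\"obius inversion, every real function on up-sets has a unique
expansion $f=\sum_\V f_\partial(\V)e_\V$, where $\V$ runs over the up-sets.  Put
$\|f\|=\sum_\V|f_\partial(\V)|$.  By~\eqref{eq:moebius},
\begin{equation}
  \label{eq:norm}
  \nu\le\|I_\cap\|/H(S).
\end{equation}
Since $e_\V e_{\V'}=e_{\V\cap\V'}$, this norm satisfies $\|fg\|\le\|f\|\,\|g\|$.  For
an arbitrary family~$\G$, the function $e_\G$ is either zero or equal to $e_\V$, where
$\V$ is the largest up-set inside~$\G$.  Hence $\|e_\G\|\le1$ and $\|1-e_\G\|\le2$.
In particular, the indicators of $B\notin\U$ and of $B\in\U$ have norm at most one and
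two, respectively.

Fix $\tau\ge0$.  A \emph{candidate} is a non-empty set $D\subseteq[n]$ with
$H(X_j)>\tau$ for all $j\in D$.  A set $B$ \emph{excludes} the candidate $D$ if
$D\not\subseteq B$ and there is a set $B'\subseteq[n]$ with
\begin{equation}
  \label{eq:exclude}
  I(B:B')\le\tau,\qquad D\subseteq B\cup B',\qquad|B\cup B'|\ge2|D|.
\end{equation}
Let $K_\tau(\U)=1$ if every member of $\U$ contains a candidate that is excluded by no
member of~$\U$, and let $K_\tau(\U)=0$ otherwise.  Clearly $K_\tau$ does not increase
when $\U$ grows.

\begin{lemma}
  \label{lem:K}
  \begin{enumerate}
  \item If $I(A:B)\le\tau$ for some $A,B\in\U$, then $K_\tau(\U)=0$.
  \item If $Q$ is a function of every member of $\U$ and $H(Q)>n\tau$, then
    $K_\tau(\U)=1$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  1.  Suppose that $D\subseteq A$ and $D'\subseteq B$ are candidates excluded by no
  member of~$\U$.  By symmetry we may assume $|D|\le|D'|$.  No $j\in D$ lies in~$B$,
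  since this would give $I(A:B)\ge H(X_j)>\tau$.  Hence $D\not\subseteq B$ and
  $|A\cup B|\ge|D|+|D'|\ge2|D|$.  So $B$ excludes~$D$, with $B'=A$, a contradiction.

  2.  Let $A\in\U$.  Among the subsets of $A$ that minimize
  $g(D)=H(Q\mid D)+\tau|D|$, choose a set $D$ that is minimal under inclusion.  It is
  non-empty, because $g(\emptyset)=H(Q)>n\tau\ge g(A)$.  If some $j\in D$ had
  $H(X_j)\le\tau$, we would get $g(D\setminus\{j\})\le g(D)$.  So $D$ is a candidate.

  Suppose that $B\in\U$ excludes~$D$, with $B'$ as in~\eqref{eq:exclude}.  Both $Q$
  and $D\cap B$ are functions of~$B$, and $D\setminus B\subseteq B'$.  Therefore
  \begin{equation*}
    H(Q\mid D\cap B)-H(Q\mid D)=I(Q:D\setminus B\mid D\cap B)\le I(B:B')\le\tau.
  \end{equation*}
  As $D\cap B$ is a proper subset of~$D$, we obtain $g(D\cap B)\le g(D)$, which
  contradicts the choice of~$D$.\qed
\end{proof}

To bound the norm of $K_\tau$ we use the skew version of Bollob\'as' theorem, due to
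Frankl~\cite{Frankl} and Kalai~\cite{Kalai}: \emph{if $D_1,\dots,D_m$ have $a$
elements, $O_1,\dots,O_m$ have at most $b$ elements, $D_i\cap O_i=\emptyset$ for
all~$i$, and $D_i\cap O_k\ne\emptyset$ for all $k<i$, then $m\le\binom{a+b}{a}$.}  The
last step of the following proof is a standard estimate for decision trees with few
answers of one kind, compare~\cite{KLMY}.

\begin{lemma}
  \label{lem:Knorm}
  $\|K_\tau\|\le\Lambda_n:=2^{\,n(n+2)\varphi^n}$.
\end{lemma}
\begin{proof}
  Fix a linear order of the subsets of~$[n]$.  Go through the members of $\U$ in this
  order, and keep a member if it excludes a candidate that none of the previously kept
  members excludes.  The resulting list $\Lc(\U)=(B_1,\dots,B_\ell)$ excludes the same
  candidates as~$\U$.

  We first show that $\ell\le d:=nF_{n+1}$.  For each $i$ choose a candidate $D_i$ that
  is excluded by $B_i$ but by no earlier~$B_k$.  Choose $B_i'$ as
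  in~\eqref{eq:exclude} and an element $j_i\in D_i\setminus B_i$, and put
  $O_i=[n]\setminus(B_i\cup B_i')$.  Fix $j$ and~$a$, and consider only the indices
  with $j_i=j$ and $|D_i|=a$.  They satisfy $D_i\cap O_i=\emptyset$ and
  $|O_i|\le n-2a$.  Let $k<i$ be two such indices.  Then $j\in D_i\setminus B_k$ and
  $|B_k\cup B_k'|\ge2|D_i|$.  Since $B_k$ does not exclude~$D_i$, we must have
  $D_i\not\subseteq B_k\cup B_k'$, that is, $D_i\cap O_k\ne\emptyset$.  By the quoted
  theorem there are at most $\binom{n-a}{a}$ such indices.  Summing over $j$ and~$a$
  gives $\ell\le n\sum_a\binom{n-a}{a}=nF_{n+1}$.

  Now let $\Lc$ be a list that occurs for some up-set.  We have $\Lc(\U)=\Lc$ and
  $K_\tau(\U)=1$ if and only if all entries of $\Lc$ belong to $\U$ and every $B\in\U$
  has the following two properties:
  \begin{itemize}
  \item $B$ is an entry of~$\Lc$, or each candidate excluded by $B$ is also excluded
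    by an entry of $\Lc$ that precedes~$B$;
  \item $B$ contains a candidate that no entry of $\Lc$ excludes.
  \end{itemize}
  The sets $B$ with these properties form a family $\G(\Lc)$ that does not depend
  on~$\U$.  Thus
  \begin{equation*}
    K_\tau(\U)=\sum_{\Lc}e_{\G(\Lc)}(\U)\prod_{B\in\Lc}\mathbf{1}[B\in\U].
  \end{equation*}
  A list of length $\ell$ contributes a summand of norm at most~$2^\ell$, and there are
  at most $2^{n\ell}$ such lists.  Hence
  $\|K_\tau\|\le\sum_{\ell=0}^{d}2^{(n+1)\ell}\le2^{(n+2)d}\le\Lambda_n$.\qed
\end{proof}

For strong symmetry we also have to reproduce the values~\eqref{eq:pair}.  Let
$P_\tau(\U)=1$ if $\U\subseteq\up{A',B'}$ for some $A',B'$ with $I(A':B')>\tau$, and
let $P_\tau(\U)=0$ otherwise.  Again $P_\tau$ does not increase when $\U$ grows.

\begin{lemma}
  \label{lem:P}
  $P_\tau(\up{A,B})=1$ if and only if $I(A:B)>\tau$.  Moreover,
  $\|P_\tau\|\le3^{n^2}$.
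\end{lemma}
\begin{proof}
  The ``if'' part is clear.  Conversely, let $\up{A,B}\subseteq\up{A',B'}$.  After
  possibly exchanging $A'$ and~$B'$, we have $A'\subseteq A$, and either
  $B'\subseteq B$ or $A'\subseteq B$.  In the first case $I(A':B')\le I(A:B)$.  In the
  second case $I(A':B')\le H(A')\le I(A:B)$.

  For $i,j\in[n]$, let $g_{ij}(\U)$ indicate that every member of $\U$ contains $i$
  or~$j$.  This is a function of the form~$e_\G$.  We have $\U\subseteq\up{A',B'}$ if
  and only if $g_{ij}(\U)=1$ for all $i\in A'$ and $j\in B'$.  So $P_\tau$ is a Boolean
  function of the~$g_{ij}$.  It is therefore a sum of distinct products that contain,
  for each $(i,j)$, either the factor $g_{ij}$ or the factor $1-g_{ij}$.  The norms of
  all such products add up to at most $(1+2)^{n^2}$.\qed
\end{proof}

\begin{theorem}
  \label{thm:upper}
  On every system of $n$ variables there is
  \begin{enumerate}
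  \item a measure with \ax{S$_0$}, \ax{M}, \ax{I}, \ax{Id$_0$}, \ax{LB$_1$} and
    $\nu\le\Lambda_n$;
  \item a measure with \ax{S$_1$}, \ax{M}, \ax{I}, \ax{LB$_{1/n}$} and
    $\nu\le3^{n^2+1}\Lambda_n$;
  \item a measure with \ax{S$_1$}, \ax{M}, \ax{I} and $\nu\le3^{n^2}$;
  \item a measure with \ax{S$_1$}, \ax{M}, \ax{I}, \ax{LB$_1$} and $\nu\le3^{2^n}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  1.  Define
  \begin{equation*}
    I_\cap(A_0:A_1;\dots;A_k)=K_0(\up{A_1,\dots,A_k})\,\min_{1\le i\le k}I(A_0:A_i).
  \end{equation*}
  Both factors are non-negative, non-increasing functions of $\up{A_1,\dots,A_k}$,
  which gives \ax{S$_0$} and~\ax{M}.  Property \ax{I} is trivial if $H(A_1)=0$, and
  otherwise it follows from part~2 of Lemma~\ref{lem:K} with $Q=A_1$.  The same part
  gives \ax{LB$_1$}, since $I(S:A_i)\ge H(Q)$ for a common variable~$Q$.  Part~1 gives
  \ax{Id$_0$}.  For $A_0=S$ the second factor equals
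  $\int_0^{H(S)}e_{\{A\,:\,H(A)>\tau\}}\,d\tau$, which has norm at most~$H(S)$.  Now use
  Lemma~\ref{lem:Knorm} and~\eqref{eq:norm}.

  2.  With $\U=\up{A_0,A_1,\dots,A_k}$, define
  \begin{equation*}
    I_\cap(A_0:A_1;\dots;A_k)=\int_0^{H(S)}\max\{P_\tau(\U),K_\tau(\U)\}\,d\tau.
  \end{equation*}
  The integrand is a step function of~$\tau$.  The integral is a non-increasing
  function of~$\U$, so \ax{S$_1$} and \ax{M} hold.  If $k=1$, then by
  Lemmas~\ref{lem:K} and~\ref{lem:P} the integrand is one exactly for
  $\tau<I(A_0:A_1)$.  This is~\ax{I}.  If $A_0=S$, then $\U=\up{A_1,\dots,A_k}$, and a
  common variable $Q$ makes the integrand one for $\tau<H(Q)/n$.  This is
  \ax{LB$_{1/n}$}.  Finally, the integrand equals $P_\tau+K_\tau-P_\tau K_\tau$, whose
  norm is at most $3\cdot3^{n^2}\Lambda_n$.

  3.  Use the same definition with the integrand $P_\tau(\U)$.

  4.  The function $\min_{0\le i,j\le k}I(A_i:A_j)$ is the minimum of $I(A:B)$ over all
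  $A,B\in\up{A_0,\dots,A_k}$.  It has the four properties, and its values lie in
  $[0,H(S)]$.  The indicator of a single up-set is a product that contains, for each
  $B\subseteq[n]$, either $\mathbf{1}[B\notin\U]$ or $\mathbf{1}[B\in\U]$.  The norms
  of these products add up to at most $3^{2^n}$, and so
  $\|I_\cap\|\le3^{2^n}H(S)$.\qed
\end{proof}

For a list of properties, let $\nu_n$ be the supremum, over all systems of $n$
variables, of the infimum of $\nu$ over all measures on the system that have these
properties.  Combining Theorems~\ref{thm:main} and~\ref{thm:upper} gives the following.

\begin{corollary}
  \label{cor:exact}
  For the list \ax{S$_0$}, \ax{M}, \ax{I}, \ax{Id$_0$}, \ax{LB$_1$}, and also for the
  list \ax{S$_1$}, \ax{M}, \ax{I}, \ax{LB$_{1/n}$},
  \begin{equation*}
    \log\log\nu_n=n\log\varphi+O(\log n).
  \end{equation*}
  For the list \ax{S$_1$}, \ax{M}, \ax{I}, \ax{LB$_1$} and large~$n$,
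  \begin{equation*}
    n\log\varphi-O(\log n)\le\log\log\nu_n\le n+1.
  \end{equation*}
\end{corollary}

Part~3 of Theorem~\ref{thm:upper} shows that the common-variable bound cannot be
deleted from Theorem~\ref{thm:main}.  However, the measure that achieves this saving
is hard to defend.  If $X_1=X_2=X_3$, it assigns the value zero to the information
shared by these three variables, because $\up{\{1\},\{2\},\{3\}}\subseteq\up{A',B'}$
forces $A'$ or $B'$ to be empty.

\section{Conclusions}

The negative bit in the XOR-example is the smallest case of an effect that grows
quickly with the size of the system.  Under strong symmetry and the axioms of Williams
and Beer, the worst-case negativity is at least exponential in~$n$.  If the measure
also recognizes common variables, as every invariant measure does, then it is doubly
exponential, and independent identity already suffices for this conclusion.  For such
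measures the negative terms cannot in general be treated as a correction: the total
information may be a tiny difference between two very large sums.

Two questions remain open.  First, for strong symmetry with the full bound \ax{LB$_1$}
we have located the base of the inner exponential only between $\varphi$ and~$2$.
Second, the measures that attain the base $\varphi$ use the whole system, including
variables that do not occur among their arguments.  They serve to show that
Theorem~\ref{thm:main} has the right exponent under its hypotheses, and we do not
propose them for applications.  The lower bound applies in particular to invariant
measures that depend only on the joint distribution of their arguments, but we do not
know whether such a measure can attain it.

\end{document}
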